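\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Non-smooth convex minimization with almost linear memory\\ and polynomially many exact line searches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Since the seventies it has been known that a non-smooth convex function of $n$ variables can be minimized to accuracy $\eps$ in a number of steps polynomial in $n$ and $\log(1/\eps)$, provided that one stores a matrix. Gradient-type methods store a few vectors, but their complexity is polynomial in $1/\eps$. In 2019 B.~Woodworth and N.~Srebro asked whether the two advantages can be combined, and in 2024 M.~Blanchard proved that with a separation oracle they cannot. We show that with exact line search they almost can. For every $\delta>0$ we construct a randomized method which minimizes any $1$-Lipschitz convex function with a minimizer in the unit ball. It keeps $O(n^{1+\delta}\log^2(1/\eps))$ bits between oracle calls and makes $(n\log(1/\eps))^{O(1)}$ calls, with constants depending on $\delta$. A call returns the value of the regularized line search $\min_t\{f(x+td)+t^2/2\}$. The result is information-theoretic: queries and answers have unlimited precision, and the method rereads a random string which is not counted as memory.
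\end{abstract}

\noindent\textbf{Keywords:} Convex optimization; Non-smooth optimization; Line search; Variable metric; Memory

\noindent\textbf{AMS Subject Classification:} 90C25, 68Q25

\section{Introduction}

Black-box methods of non-smooth convex optimization fall into two families. The ellipsoid method, which is a space dilation method, and other cutting plane methods need $\mathrm{poly}(n)\log(1/\eps)$ oracle calls and store at least of the order of $n^2$ numbers \cite{shor,ny}. The subgradient method and the universal gradient method \cite{nesterov} store $O(n)$ numbers and need of the order of $\eps^{-2}$ calls.

Guminov, Gasnikov, Anikin and Gornov \cite{ggag} added exact line search to the universal method, and contrasted the result with Shor's variable metric methods, which use line search at the price of quadratic memory. Further methods with line or subspace search were given in \cite{dt,nggd}. All of them keep the bound $\eps^{-2}$ on non-smooth problems. This leaves open whether a line search method has to store a matrix in order to have a guarantee like that of the ellipsoid method.

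For the first-order oracle the corresponding question was posed in \cite{ws}. It is known that small memory forces a polynomial increase in the number of calls \cite{mssv,bzj1,cp,mns}. The recursive method of \cite{bzj2} divides the memory of cutting plane methods by $p$, but raises their complexity roughly to the power $p$. For feasibility problems with a separation oracle, almost linear memory forces $\eps^{-\Omega(1)}$ calls over a wide range of accuracies, even for randomized methods \cite{blanchard}; see also \cite{yb}. We know of no published method which handles all Lipschitz convex functions with $n^{2-\Omega(1)}\mathrm{polylog}(1/\eps)$ bits and $\mathrm{poly}(n,\log(1/\eps))$ calls, with or without line search.

We give such a method with $O(n^{1+\delta}\log^2(1/\eps))$ bits. This is close to the $\Omega(n\log(1/\eps))$ bits needed to write down the answer. No smoothness or algebraic structure is assumed. The method is randomized, its random string is free, and it uses a regularized exact line search at points given with unlimited precision. It therefore does not settle the question of \cite{ws} for the plain first-order oracle.

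The method has a variable metric which it never stores. It stores a short list of places where the curvature of $f$ reproduces the shape of the current level set, and it recomputes entries of the metric from the oracle when they are needed. To find these places we minimize a randomly tilted sum of $k^r$ translates of one function. The translations are sums of $r$ vectors chosen from only $rk$ stored ones. At the minimizer each translate has at most one direction of large curvature, and these directions are well separated. Exact line search then lets us return to the corresponding kinks and measure their normals.

Several ideas are borrowed. Blanchard \cite[Section 3.1]{blanchard} observed that the pieces of a Nemirovski function can be read again from the oracle near a point where they tie. The distribution of kinks among generic translates is familiar from mixed subdivisions \cite{hs}. We also use rounding by random walks \cite{ak,bv}, the radial transformation \cite{renegar,grimmer}, an area bound for monotone maps \cite{aa}, subgradients from random finite differences \cite{lsv}, and the choice of a good scale as in quantitative differentiation \cite{cheeger}.

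The rest of this section fixes the model and describes a general descent scheme. In \textbf{Section 2} we construct the method, assuming access to derivatives of a slightly smoothed objective. \textbf{Section 3} obtains these derivatives from the line search and proves the main result, Theorem \ref{thm:main}.

\subsection{Preliminaries}

We consider the problem
\[f(x)\to\min_{x\in\R^n},\]
where $n\geq3$ and $f$ is convex and $1$-Lipschitz in the Euclidean norm, with a minimizer $x^*$ in the unit ball. We normalize $f(0)=0$ and let $0<\eps\leq1/2$.

\begin{definition}
Given $x,d\in\R^n$, the \emph{line search oracle} returns
\[f_d(x)=\min_{t\in\R}\left\{f(x+td)+\tfrac12t^2\right\}.\]
In particular, $f_0(x)=f(x)$. We use the subscript $d$ in the same sense for other functions.
\end{definition}

\begin{definition}[cf.\ \cite{ws}]\label{def:memory}
A deterministic method with $S$ bits of memory has a state in $\{0,1\}^S$. Its $i$-th query is a function of $i$ and the state. The next state is a function of $i$, the state and the answer. The output is a function of the last state. A randomized method is a probability distribution over deterministic ones.
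\end{definition}

Thus a randomized method can repeat a computation with the same random numbers and get the same result. Distinct computations use independent random numbers.

Fix $\delta\in(0,1)$ and put $L=\lceil\log_2(n/\eps)\rceil+L_0$, where $L_0$ is a large constant. All constants may depend on $\delta$. We write $P$ for quantities of size $(nL)^{O(1)}$ and $K$ for quantities of size $2^{O(L)}$. Both may change from one occurrence to the next. When a parameter is to be chosen large or small, the $P$ and $K$ that govern the choice do not depend on it. Numbers are stored with $O(L)$ bits.

\begin{definition}
A matrix or a function is \emph{accessible} from some data if each of its entries or values can be computed to any prescribed accuracy $1/K$, using $P$ requests to the data and $O(nL)$ bits of workspace, with the same result every time.
\end{definition}

Accessibility is preserved under a bounded number of compositions. It is not preserved under an unbounded number, and this is the main difficulty.

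\begin{lemma}\label{lem:algebra}
Let $M$ be an accessible $n\times n$ matrix with singular values in $[1/K,K]$. Then $M^{-1}$ is accessible. If $M\succ0$, so is its Cholesky factor. Positive definiteness of a symmetric matrix with accessible $O(L)$-bit entries can be tested with the same resources.
\end{lemma}
\begin{proof}
After rounding and scaling, all these tasks reduce to computing minors of a matrix of $O(L)$-bit integers. Modulo a prime larger than $n$, a determinant is obtained from the traces of the first $n$ powers by Newton's identities. These traces are found by matrix-vector products, with $O(n)$ residues in memory. A minor has $O(nL)$ bits, so it can be assembled from $O(nL)$ primes of size $P$ by Chinese remaindering.
\end{proof}

\subsection{Descent by roundings}

Let $G$ be an accessible convex function and $\cL_\tau=\{G\leq\tau\}$. In our applications $\cL_\tau$ lies in a ball of radius $K$, the function is $K$-Lipschitz there, and $1/K\leq\tau-\min G\leq K$.

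\begin{definition}
A point $c$ and a matrix $M\succ0$ form a \emph{$\Gamma$-rounding} of $\cL_\tau$ if $c+\mathcal E\subset\cL_\tau\subset c+\Gamma\mathcal E$, where $\mathcal E=\{v:\ip{Mv}{v}\leq1\}$.
\end{definition}

In this case $c-(x-c)/\Gamma\in\cL_\tau$ for every $x\in\cL_\tau$. Taking $x$ to be a minimizer, we get
\begin{equation}\label{eq:gap}
\tau-\min G\leq(\Gamma+1)(\tau-G(c)).
\end{equation}

\begin{lemma}\label{lem:improve}
Put $R=8n$. From a $P$-rounding of $\cL_\tau$ one can obtain an $R$-rounding which is accessible from it and from $G$. The probability of failure can be made smaller than any prescribed $1/P$.
\end{lemma}
\begin{proof}
We use two known facts.

First, let $V$ be convex and $T$-Lipschitz on a cube of side $s$. Consider the lazy nearest-neighbour Metropolis walk with weight $e^{-V}$ on a grid of mesh $h\leq1/(nT)$. It comes within total variation distance $\eta$ of its stationary law in $\mathrm{poly}(n,s/h,\log(1/\eta))$ steps \cite{ak}.

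Second, a convex body with centroid $0$ and identity covariance contains the unit ball and lies in the ball of radius $n+1$ \cite{kls}.

Take coordinates in which $c+\mathcal E$ is the unit ball. Let $V=T\max\{0,\,\text{gauge of }\cL_\tau-1\}$, where the gauge is computed by bisection. For large $T$ and $1/h$ of size $P$, the first two moments of the walk approximate those of the uniform law on $\cL_\tau$. Hence $P$ independent walks give the covariance within a factor $2$, and the centroid within $1/4$ in the norm of the inverse covariance. This yields an $8n$-rounding. Each entry of the sample covariance is computed by repeating the walks, and Lemma \ref{lem:algebra} applies.
\end{proof}

Repeated use of this lemma would give compositions of unbounded depth. We therefore need a \emph{rebuilding procedure}. Given an $R$-rounding with centre $c$, such a procedure writes down some data, called a \emph{description}. A $P$-rounding with the same centre must be accessible from the description and the oracle, without reference to any earlier rounding of $G$.

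\begin{algorithm}[H]
\SetKwInOut{Input}{Input}
\caption{Descent($G$, $\tau$, $\eps'$, Rebuild)}
\Input{convex function $G$; level $\tau$ and a $P$-rounding of $\cL_\tau$; accuracy $\eps'\geq1/K$; rebuilding procedure.}
\While{True}{
 obtain an $R$-rounding $(c,M)$ of $\cL_\tau$ by Lemma \ref{lem:improve}\\
 $h\gets\tau-G(c)$\\
 \lIf{$(R+1)h\leq\eps'$}{\Return{$c$}}
 replace the stored description by Rebuild($\tau,c,M$)\\
 $\tau\gets\tau-h/2$
}
\end{algorithm}

\begin{lemma}\label{lem:descent}
If no subroutine fails, Descent returns an $\eps'$-minimizer after $O(nL)$ iterations. Apart from the work of Rebuild, it needs $P$ calls, $O(nL)$ bits and room for two descriptions.
\end{lemma}
\begin{proof}
By convexity, $c+\frac12(\cL_\tau-c)\subset\cL_{\tau-h/2}\subset\cL_\tau$. So every iteration starts from a $P$-rounding, with $P$ independent of the iteration. By \eqref{eq:gap}, the stopping rule is correct, and each iteration multiplies $\tau-\min G$ by at most $1-\frac1{2(R+1)}$.
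\end{proof}

\section{Recomputed Metric Method}

Put $\bar f(x)=f(x)+\frac\eps2\|x\|^2$. Let $F$ be the convolution of $\bar f$ with a Gaussian of standard deviation $\sigma$, so small that $|F-\bar f|\leq\eps/8$. Then $F$ is smooth and $\nabla^2F\succeq\eps I$. An $\eps/4$-minimizer of $F$ is an $\eps$-minimizer of $f$. The set $\{F\leq4/\eps\}$ lies between the balls of radii $1/\eps$ and $5/\eps$, which gives an initial rounding.

In this section we assume that the values of $F_d$ can be computed to any accuracy $1/K$. We assume the same for the entries of $\nabla F_d$, $\nabla^2F_d\,d$ and $\nabla^2F$, whenever these entries are at most $K$. None of our bounds will depend on $\sigma$. It remains to construct a rebuilding procedure for $F$.

\subsection{The radial function}

Fix an $R$-rounding of $\{F\leq\tau\}$ and take coordinates in which its inner ellipsoid is the unit ball. We denote the Euclidean norm in these coordinates by $|\cdot|$. A \emph{box} is a cube parallel to the axes of the \emph{original} coordinates, and a \emph{grid} is a tiling by equal boxes, called cells. The two coordinate systems differ by a distortion of at most $K$.

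Let $\varphi$ be a positive multiple of $F-\tau$ with $\varphi(0)\in[-2,-1]$. By \eqref{eq:gap}, $\varphi\geq-2(R+1)$. This function may be very steep, so we pass to its radial transform \cite{renegar,grimmer}. Let $N(u)$ be the unique $s>0$ with $s\varphi(u/s)=-1$. The left-hand side is jointly convex in $(u,s)$ and decreasing in $s$, so $N$ is convex. To a point $u$ we attach
\[y=\frac u{N(u)},\qquad g=\nabla\varphi(y),\qquad\kappa=\ip gy-\varphi(y),\qquad\Pi=I-\frac{yg^T}\kappa,\qquad A=\nabla^2N(u).\]
Note that $u=-y/\varphi(y)$. Implicit differentiation gives
\begin{equation}\label{eq:radial}
\nabla N=\frac g\kappa,\quad\frac{\partial y}{\partial u}=\frac\Pi N,\quad\det\Pi=\frac1{N\kappa},\quad A=\frac{\Pi^T\nabla^2\varphi(y)\Pi}{N\kappa},\quad\frac1\kappa=N-\ip{\nabla N}u.
\end{equation}
The gradient inequality at $y$, tested at $0$ and on the unit sphere, gives $\kappa\geq\max\{1,|g|\}$. Therefore
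\[|\nabla N|\leq1,\qquad|u|/R\leq N(u)\leq1+|u|,\qquad N\geq1/(2R+2).\]
For $|u|\leq P$ we also have $\kappa,\|\Pi^{-1}\|,\|A^{-1}\|\leq K$.

\subsection{The auxiliary problem}

Put
\[k=\lceil(nL)^\delta\rceil,\quad r=\lceil20/\delta\rceil,\quad m=k^r,\quad\theta=\frac m{8Rn},\quad\lambda=\frac\theta n.\]
Let $\rho=2^{-CL}$ with a large constant $C$, and let $Q$ be the box of side $\rho$ centred at $0$. We draw, independently and uniformly,
\[p\in[-\theta,\theta]^n,\qquad b_{li}\in[-1,1]^n\ \ (l\leq r,\ i\leq k),\qquad\xi_\alpha\in Q\ \ (\alpha\in\{1,\dots,k\}^r).\]
With $b_\alpha=\sum_lb_{l\alpha_l}$, the auxiliary problem is
\begin{equation}\label{eq:aux}
G(X)=\sum_\alpha N(X+b_\alpha+\xi_\alpha)-\ip pX\to\min_{X\in\R^n}.
\end{equation}
Since $|p|\leq m/(2R)$, it has a unique solution $X$, and $|X|\leq P$. This remains true when the ranges of $p$ and $b$ are tripled. We write
\[u_\alpha=X+b_\alpha+\xi_\alpha,\qquad A_\alpha=A(u_\alpha),\qquad H=\sum_\alpha A_\alpha,\]
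\[D_\alpha(v)=N(u_\alpha+v)-N(u_\alpha)-\ip{\nabla N(u_\alpha)}v.\]
Then $G(X+v)-G(X)=\sum_\alpha D_\alpha(v)$. For a given $\alpha$, let $t_1\geq\dots\geq t_n$ be the eigenvalues of $H^{-1}A_\alpha$. They lie in $(0,1)$. We denote the second elementary symmetric function by $s_2$.

For now we fix $\xi$ and regard the optimal value $\Phi$ as a function of $z=(p,b)$. It is concave in $p$ and convex in $b$. A \emph{block} is a set $S=\{\beta:\beta_l=i\}$. For a block we put $A_S=\sum_{\beta\in S}A_\beta$ and $b_S=b_{li}$. Then $\nabla_p\Phi=-X$, $\nabla_{b_S}\Phi=\sum_{\beta\in S}\nabla N(u_\beta)$, and
\begin{equation}\label{eq:hess}
\nabla^2_{pp}\Phi=-H^{-1},\qquad\nabla^2_{pb_S}\Phi=H^{-1}A_S,\qquad\nabla^2_{b_Sb_S}\Phi=A_S-A_SH^{-1}A_S.
\end{equation}

The next three lemmas hold, with the same proofs, if one term of \eqref{eq:aux} is replaced by an average of its small translates and the range of $p$ is enlarged by the factor $1+1/n$.

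\begin{lemma}\label{lem:volume}
For every $\alpha$ we have $\E\prod_i(1+\lambda t_i)\leq3$. In particular, $\E s_2(t)\leq3\lambda^{-2}$ and $\Pr(t_3\geq1/2)\leq24\lambda^{-3}$.
\end{lemma}
\begin{proof}
Fix $b$. The vector $p+\lambda\nabla N(u_\alpha)$ is the gradient at $X$ of a strictly convex function, so it depends injectively on $p$. Its Jacobian is $\det(I+\lambda A_\alpha H^{-1})$. Its values lie in $[-\theta-\lambda,\theta+\lambda]^n$, and $(1+\lambda/\theta)^n\leq3$.
\end{proof}

\begin{lemma}\label{lem:stable}
There is $\Lambda\leq P$ such that, with probability at least $1-\lambda^{-3}$,
\[|\nabla\Phi(z+\Delta)-\nabla\Phi(z)|\leq\Lambda|\Delta|\quad\text{for all }|\Delta|\leq1/\Lambda.\]
We call such a point $z$ \emph{stable}.
\end{lemma}
\begin{proof}
We first show that $\E\|\nabla^2\Phi\|\leq P$, also when the range of one coordinate is extended by $1$ at both ends. A diagonal entry has constant sign, and its integral along a coordinate line is at most $2\sup|\nabla\Phi|\leq P$. By definiteness this also bounds the entries of the $pp$ and $bb$ parts.

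For a mixed entry, restrict $\Phi$ to a plane with a convex coordinate $s$ and a concave coordinate $t$. The map $(\Phi_s,-\Phi_t)$ is monotone, and its Jacobian is at least $\Phi_{st}^2$. It becomes injective after adding an arbitrarily small multiple of the identity. Hence, on any convex domain in this plane,
\begin{equation}\label{eq:area}
\iint\Phi_{st}^2\,ds\,dt\leq\operatorname{osc}\Phi_s\cdot\operatorname{osc}\Phi_t.
\end{equation}
This proves the bound on the mean.

Now apply the Hardy--Littlewood maximal inequality on coordinate lines. With probability at least $1-\lambda^{-3}$,
\[|\nabla\Phi(z+te_j)-\nabla\Phi(z)|\leq P|t|\quad\text{for all $j$ and all }|t|\leq1.\]
Put $\Psi(\Delta)=\Phi(z+\Delta)-\Phi(z)-\ip{\nabla\Phi(z)}\Delta$. The vector $\Delta_b$ is an average of vectors $te_j$ with $|t|\leq P|\Delta|$. Convexity in $b$ and concavity in $p$ give
\[\Psi(\Delta_p,\Delta_b)\leq\max\left\{\Psi(0,te_j)+\ip{\nabla_p\Psi(0,te_j)}{\Delta_p}\right\}\leq P|\Delta|^2.\]
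Symmetrically, $\Psi\geq-P|\Delta|^2$. Each partial derivative of $\Psi$ lies between its one-sided difference quotients with step $|\Delta|$. So $|\nabla\Psi(\Delta)|\leq P|\Delta|$.
\end{proof}

Only whole blocks are shifted at random. The next lemma shows that single terms nevertheless behave as if each had a random shift of its own.

\begin{lemma}\label{lem:sep}
Let $z$ be stable. Then the following holds for every $\alpha$.
\begin{enumerate}
\item[(a)] If $\sum_\beta D_\beta(x)\leq\gamma\leq P$, then $|x|\leq P\sqrt\gamma$.
\item[(b)] For every $v$ with $|v|\leq1/P$ there is $x$ such that $D_\alpha(x-v)+\sum_{\beta\neq\alpha}D_\beta(x)\leq P|v|^2$.
\item[(c)] Let $S_1,\dots,S_r$ be the blocks containing $\alpha$, and let $T=(H^{-1}A_{S_r})\cdots(H^{-1}A_{S_1})$. Then $\|T\|\leq P$ and $T^T(H-A_\alpha)T\preceq PI$.
\item[(d)] The norms of $H^{-1}$, $H^{-1}A_\alpha$ and $A_\alpha-A_\alpha H^{-1}A_\alpha$ are at most $P$.
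\item[(e)] Suppose that $t_2\leq1/2$. Let $q$ be an eigenvector for $t_1$ with $\ip{Hq}q=1$, and let $a=Hq$. Then $A_\alpha=t_1aa^T+A'$, where
\[0\preceq A'\preceq t_2H,\qquad\|A'\|,\ \ |q|,\ \ t_1|a||q|,\ \ t_1(1-t_1)|a|^2\ \leq P.\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $|w|\leq1/\Lambda$ we have $\sum_\beta D_\beta(x)-\ip wx\geq\Psi(w,0)\geq-\Lambda|w|^2$. Take $w$ parallel to $x$, of length $\min\{1/\Lambda,\sqrt\gamma\}$.

(b) Let primes refer to the solution at $z+\Delta$. Expanding $\Phi(z+\Delta)$ gives
\begin{equation}\label{eq:energy}
|X'-X|\leq\Lambda|\Delta|,\qquad\sum_\beta D_\beta(u'_\beta-u_\beta)=\Psi(\Delta)+\ip{\Delta_p}{X'-X}\leq2\Lambda|\Delta|^2.
\end{equation}
Put $x_0=rv$. Let $x_l$ be the displacement of $X$ when $b_{S_l}$ alone is changed by $-x_{l-1}$. By \eqref{eq:energy}, $|x_l|\leq P|v|$. Moreover, $D_\beta(x_l-x_{l-1})\leq P|v|^2$ for $\beta\in S_l$, and $D_\beta(x_l)\leq P|v|^2$ for $\beta\notin S_l$.

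For $\beta=\alpha$ write $x_r-x_0=\sum_l(x_l-x_{l-1})$. For $\beta\neq\alpha$ let $l$ be the last index with $\beta\notin S_l$, and write $x_r=x_l+\sum_{j>l}(x_j-x_{j-1})$. Each sum has at most $r$ terms. By convexity, $x=x_r/r$ has the required property.

(c), (d) By \eqref{eq:hess}, the vector $x=H^{-1}A_Sv$ satisfies $|x|\leq\Lambda|v|$ and
\[\ip{A_S(x-v)}{x-v}+\ip{(H-A_S)x}x=\ip{\nabla^2_{b_Sb_S}\Phi\,v}v\leq\Lambda|v|^2.\]
The same telescoping shows that $x=Tv$ satisfies $|x|\leq P|v|$ and
\[\ip{A_\alpha(x-v)}{x-v}+\ip{(H-A_\alpha)x}x\leq P|v|^2.\]
This proves (c). The quadratic function of $x$ on the left has its minimum at $\hat x=H^{-1}A_\alpha v$, with value $\ip{(A_\alpha-A_\alpha H^{-1}A_\alpha)v}v$. Also $\ip{H(Tv-\hat x)}{Tv-\hat x}\leq P|v|^2$ and $\|H^{-1}\|\leq\Lambda$. This proves (d).

(e) Take an $H$-orthonormal eigenbasis $q_i$ and put $a_i=Hq_i$. Then $H=\sum a_ia_i^T$ and
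\[H^{-1}=\sum q_iq_i^T,\qquad A_\alpha=\sum t_ia_ia_i^T,\qquad A_\alpha-A_\alpha H^{-1}A_\alpha=\sum t_i(1-t_i)a_ia_i^T.\]
Now use (d) and the identity $t_1qa^T=H^{-1}A_\alpha-H^{-1}A'$.
\end{proof}

\subsection{Solving the auxiliary problem}

We need the solution of \eqref{eq:aux} to accuracy $1/K$, which at first sight is as hard as the original problem. It is easier because, at every scale, each term is steep in at most two directions. Put
\[U_\alpha(\ell)=\{v:|v|\leq\ell,\ D_\alpha(v)\leq\ell^2\}.\]
We say that $\alpha$ is \emph{pinched at scale $\ell$} if there is a three-dimensional subspace $W$ such that $|\ip wv|\leq\eta\ell|w|$ for all $w\in W$ and $v\in U_\alpha(\ell)$.

\begin{lemma}\label{lem:pinch}
There is $\eta\geq1/P$ with the following property. For every $\alpha$ and every $\ell\in(0,1]$, the probability that $\alpha$ is pinched at scale $\ell$ is $O(\lambda^{-3})$.
\end{lemma}
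\begin{proof}
Let $\Delta$ be uniform in a ball of radius $\ell'=\ell/P$ in the variables $p$ and $b_S$ with $S\not\ni\alpha$. Put $z'=z+\Delta$. For small $\ell'$, the point $z'$ leaves the range of $z$ with probability at most $\lambda^{-3}$. Inside this range its density is at most that of $z$. By Lemmas \ref{lem:volume} and \ref{lem:stable}, the event
\[\mathcal A=\{\|\nabla^2\Phi(z')\|>\Lambda\ \text{ or }\ t_3(z')\geq1/2\}\]
has probability $O(\lambda^{-3})$. It suffices to prove that $\Pr(\mathcal A\mid z)\geq1/2$ whenever $z$ is stable and $\alpha$ is pinched at $z$.

For such $z$, \eqref{eq:energy} gives $X'-X=u'_\alpha-u_\alpha\in U_\alpha(\ell)$. Let $w\in W$ be a unit vector. The derivative of $\Phi$ in the $p$-direction $w$ is $-\ip w{X'}$, so it oscillates by at most $2\eta\ell$ over the ball. Every other first derivative oscillates by at most $2\ell$.

We integrate along chords parallel to $w$, and we apply \eqref{eq:area} to sections spanned by $w$ and a coordinate of $b_S$. A projection of the ball along one or two directions has volume at most $P/\ell'$ or $P/\ell'^2$ times that of the ball. Hence, with the matrices evaluated at $z'$,
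\[\E_\Delta\ip{H^{-1}w}w\leq P\eta,\qquad\E_\Delta|A_SH^{-1}w|^2\leq P\eta\quad(S\not\ni\alpha).\]
For small $\eta$, with probability at least $1/2$ these quantities are at most $\sqrt\eta$ for all unit $w\in W$.

Suppose that this happens and that $\|\nabla^2\Phi(z')\|\leq\Lambda$. For fixed $l$, the matrices $H^{-1}A_S$ of the $k$ blocks sum to $I$. Therefore $|T^Tw-w|\leq P\eta^{1/4}\leq1/2$. For $x=Tw$ we get
\[\tfrac14\leq\ip wx^2\leq\ip{H^{-1}w}w\ip{Hx}x\leq\sqrt\eta\,\ip{Hx}x.\]
The proof of Lemma \ref{lem:sep}(c) used only the bound on $\nabla^2\Phi$, so $\ip{(H-A_\alpha)x}x\leq P$. Thus, for small $\eta$, we have $\ip{A_\alpha x}x\geq\frac12\ip{Hx}x$ on the three-dimensional space $TW$. This means that $t_3(z')\geq1/2$.
\end{proof}

\begin{lemma}\label{lem:solver}
For fixed $\xi$ and any prescribed accuracy $1/K$, problem \eqref{eq:aux} can be solved with $P$ evaluations of $N$ and $O(nL)$ bits of workspace. The probability of failure is $O(mL\lambda^{-3})$.
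\end{lemma}
\begin{proof}
We may assume that $z$ is stable and that no $\alpha$ is pinched at any of the $O(L)$ dyadic scales in $[1/K,1]$. We apply Descent to $G$. The level set at height $G(0)+2m$ lies between the balls of radii $1$ and $P$. We show that $c$ and $\tau$ alone can serve as a description.

Let $c$ be the centre of an $R$-rounding of $\cL_\tau$, and let $h=\tau-G(c)$ and $\gamma=\tau-\min G\leq(R+1)h$. With $c_\alpha=c+b_\alpha+\xi_\alpha$, define the symmetric convex bodies
\[B_\alpha=\left\{v:|v|\leq\sqrt h,\ N(c_\alpha+v)+N(c_\alpha-v)-2N(c_\alpha)\leq h\right\}.\]
The second differences in this definition are non-negative and sum to the second difference of $G$. Together with Lemma \ref{lem:sep}(a), this shows that $\bigcap_\alpha B_\alpha$ and $(\cL_\tau-c)\cap(c-\cL_\tau)$ agree up to a factor $P$. So it suffices to find accessible $P$-roundings $(0,M_\alpha)$ of the bodies $B_\alpha$, and to take a multiple of $\sum M_\alpha$.

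\emph{Step 1: $B_\alpha$ contains a ball of radius $\sqrt h/P$ in a subspace of codimension two.} Put
\[\cL=\cL_\tau-X,\qquad\bar c=c-X,\qquad B'=\{v:D_\alpha(\bar c\pm v)\leq\gamma\}.\]
Then $\cL-\cL\subset2RB'$. Take a dyadic $\ell$ of order $\sqrt\gamma/P$, and let $v\in U_\alpha(\ell)$. Let $x,x'$ be given by Lemma \ref{lem:sep}(b) for $v$ and $-v$. We choose $\ell$ so that the bound in that lemma, and $\ell^2$, are at most $\gamma$.

By convexity, $x/2\in\cL$ and $o=(x+x')/2\in\cL$. The vector $s=x-v-o$ satisfies $D_\alpha(o\pm s)\leq\gamma$. Since $\bar c=(o+Ro')/(R+1)$ for some $o'\in\cL$, we get $s\in(R+1)B'$. As $0\in\cL$, it follows that $v=x-o-s\in(7R+1)B'$. The second difference along any vector of $B'$ is at most $2\gamma$. Hence $U_\alpha(\ell)\subset PB_\alpha$.

Since $\alpha$ is not pinched, the John ellipsoid of the convex hull of $\pm U_\alpha(\ell)$ has at most two semi-axes shorter than $\eta\ell/\sqrt n$. This proves the claim.

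\emph{Step 2: rounding $B_\alpha$.} Let $\|\cdot\|_\alpha$ be the norm with unit ball $B_\alpha$. It is accessible by bisection. Choose the largest $2\times2$ minor in the two equations of the subspace from Step 1. Cramer's rule then gives a pair $J=\{j_1,j_2\}$ of coordinates such that
\[\min_{w\in\R^J}\|e_i+w\|_\alpha\leq P/\sqrt h\quad\text{for all }i\notin J.\]
Such a pair, and near-minimizers $w_i$, can be found by trying all pairs and using nested one-dimensional searches.

Put $z_i=\sqrt h(e_i+w_i)$ for $i\notin J$. Let $z_{j_1}$ be $e_{j_1}$, and let $z_{j_2}$ be a nearly shortest vector in $e_{j_2}+\R e_{j_1}$, both normalized in $\|\cdot\|_\alpha$. All $z_i$ have norm at most $P$.

Conversely, expand $v\in B_\alpha$ in this basis. The coefficients with $i\notin J$ are at most $1$, because $|v|\leq\sqrt h$. The remainder lies in $\R^J$ and has norm at most $P$. By the choice of $z_{j_2}$, its two coefficients are at most $P$. So we may take $M_\alpha$ to be a multiple of $(\sum_iz_iz_i^T)^{-1}$.
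\end{proof}

\subsection{Sampling the curvature}

The matrices $A_\alpha$ contain the metric that we want. But $\sigma$ may be arbitrarily small, so $O(L)$ digits of $u_\alpha$ do not determine $A_\alpha$. We now show that random line searches near $u_\alpha$ are an adequate substitute.

For a direction $d$, the map $y\mapsto x=y+\ip{\nabla\varphi(y)}dd$ is a diffeomorphism. Its inverse sends $x$ to the point at which the line search from $x$ ends. With $\mathsf H=\nabla^2\varphi(y)$, we have
\begin{equation}\label{eq:envelope}
dx=(1+\ip{\mathsf Hd}d)\,dy,\qquad\nabla\varphi_d(x)=g,\qquad\nabla^2\varphi_d(x)=\mathsf H-\frac{\mathsf Hdd^T\mathsf H}{1+\ip{\mathsf Hd}d}.
\end{equation}
Suppose that $\varphi(y)<0$, so that $y$ corresponds to a point $u$. Put $d'=\Pi^{-1}d$. By \eqref{eq:radial},
\begin{equation}\label{eq:jacobian}
N^n\,dx=\Big(\frac1{N\kappa}+\ip{Ad'}{d'}\Big)du,\qquad V:=\Pi^T\nabla^2\varphi_d(x)d=\frac{Ad'}{(N\kappa)^{-1}+\ip{Ad'}{d'}}.
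\end{equation}

We use three thresholds $\Lambda_0,\Lambda_1,\Lambda_2$ of size $P$, each large in terms of the previous ones. Define the \emph{sample matrix} by $S_0(x)=A$, and by $S_d(x)=VV^T$ for $d\neq0$. We replace it by zero if its trace exceeds $\Lambda_1$.

Draw $\zeta\in[-1,1]^n$ uniformly. Take a coarse grid of mesh $\rho^{1/2}$ and a fine grid of mesh $\rho^5$, with independent random shifts. Call $u$ \emph{regular} if $\tr A\leq\Lambda_1$, and \emph{singular} otherwise. For regular $u$ put $d(u)=0$. For singular $u$ let $d(u)$ be the centre of the coarse cell containing $\Pi\zeta$.

In both cases let $x(u)$ be the corresponding point $x$, let $C(u)$ be the fine cell containing it, and put $S(u)=S_{d(u)}(x(u))$. Call $u$ \emph{admissible} if it is regular, or if it is singular and satisfies two conditions:
\begin{enumerate}
\item[(i)] $\ip{A\zeta}\zeta\geq\tr A/\Lambda_0$;
\item[(ii)] the box of side $\rho^{3/4}$ centred at $\Pi\zeta$ lies in one coarse cell.
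\end{enumerate}
At a singular admissible point with $|u|\leq P$ we have $|d'-\zeta|\leq K\rho^{1/2}$, so
\begin{equation}\label{eq:transversal}
\ip{Ad'}{d'}\geq\tr A/(2\Lambda_0).
\end{equation}

\begin{lemma}\label{lem:span}
With probability $1-O(m\lambda^{-2})$, all $u_\alpha$ are admissible and $\sum_\alpha S(u_\alpha)\succeq I/P$.
\end{lemma}
\begin{proof}
The vector $\zeta$ and the grids are independent of the points $u_\alpha$. So all $u_\alpha$ are admissible with the required probability, if $\Lambda_0$ is large. By Lemmas \ref{lem:volume} and \ref{lem:stable}, we may also assume that $z$ is stable and that the sum of $s_2(t)$ over all $\alpha$ is at most $1/4$.

Then Lemma \ref{lem:sep}(e) applies to every $\alpha$. For large $\Lambda_1$, every singular $\alpha$ has $t_1\geq1/2$, and hence $t_2\leq2s_2(t)$. Put $\hat A_\alpha=t_1aa^T$ for singular $\alpha$, and $\hat A_\alpha=A_\alpha$ for regular $\alpha$. The sum $\hat H=\sum\hat A_\alpha$ satisfies $\hat H\succeq H/2$ and $\|H-\hat H\|\leq P$. The identity $\hat H^{-1}=H^{-1}(I+(H-\hat H)\hat H^{-1})$ gives $\|\hat A_\alpha\hat H^{-1}\|\leq P$.

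Let $|v|=1$. Some $\alpha$ has $\ip v{\hat A_\alpha\hat H^{-1}v}\geq1/m$. If this $\alpha$ is regular, the Cauchy--Schwarz inequality gives
\[m^{-2}\leq\ip{A_\alpha v}v\ip{\hat H^{-1}v}v\leq P\ip{S(u_\alpha)v}v.\]

If it is singular, then $\hat A_\alpha\hat H^{-1}v$ is parallel to $a$ and has length at most $P$. So $|\ip va|\geq|a|/P$. By \eqref{eq:transversal}, $|A_\alpha d'|\geq\Lambda_1/P$, while $|A'd'|\leq P$. For large $\Lambda_1$ the vector $A_\alpha d'$ is therefore so nearly parallel to $a$ that $|\ip vV|\geq|V|/P$. Finally, \eqref{eq:jacobian} and \eqref{eq:transversal} give $\ip V{d'}\geq1/2$ and $|V|\leq2\Lambda_0|d'|$. Thus $VV^T$ is not truncated, and $\ip{S(u_\alpha)v}v\geq1/P$.
\end{proof}

The points $u_\alpha$ are attracted to kinks, so a set of small volume may contain them with high probability. The appropriate measure is $d\mu=(1+\tr A)\,du$. Put $Q^+=(1+1/n)Q$.

\begin{lemma}\label{lem:density}
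Let $\cB$ be a Borel set independent of $(z,\xi)$. Suppose that $\mu(\cB\cap(w+Q))\leq\omega\,\mu(w+Q^+)$ for all $|w|\leq P$. Then $\Pr(u_\alpha\in\cB)\leq O(\lambda^{-2})+P\omega$.
\end{lemma}
\begin{proof}
Fix $b$ and the offsets $\xi_\beta$ with $\beta\neq\alpha$. Change variables from $(p,\xi_\alpha)$ to $(X,\xi_\alpha)$. The Jacobian is $\det H$, and $H_-=H-A_\alpha$ depends on $X$ only. We have
\[\frac{\det H_-\,(1+\tr H_-^{-1}A_\alpha)}{\det H}=\prod_i(1-t_i)\Big(1+\sum_i\frac{t_i}{1-t_i}\Big)\geq1-s_2(t).\]
Indeed, the middle expression is the probability of at most one success in independent trials with success probabilities $t_i$. By Lemma \ref{lem:volume}, we may replace the Jacobian by the numerator at the cost of $3\lambda^{-2}$.

Now consider the \emph{averaged problem}. In it the term $\alpha$ is averaged over $\xi_\alpha\in Q^+$, and the range of $p$ is enlarged by the factor $1+1/n$. Let $\bar A$ be the Hessian of the averaged term. Averaging changes the gradient by at most $2\leq\theta/n$. So every $X$ that can occur in the original problem can occur in the averaged one. Comparing the densities gives
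\[\Pr(u_\alpha\in\cB)\leq3\lambda^{-2}+9\,\bar\E\left[\frac{\int_{\cB\cap(w+Q)}(1+\tr H_-^{-1}A)\,du}{|Q^+|\det(I+H_-^{-1}\bar A)}\right],\qquad w=X+b_\alpha,\]
where $\bar\E$ is the expectation over all data of the averaged problem.

The bracket never exceeds $1$. With probability $1-O(\lambda^{-2})$, the averaged problem is stable and has $t_2\leq1/2$. In the notation of Lemma \ref{lem:sep}(e) for that problem,
\[\det(I+H_-^{-1}\bar A)\geq\frac1{1-t_1},\qquad\|H_-^{-1}\|\leq\frac{|q|^2}{1-t_1}+P,\qquad\tr\bar A\leq t_1|a|^2+P.\]
The same lemma bounds $|q|^2$ and $t_1(1-t_1)|a|^2$ by $P$. It also bounds $t_1|a|^2|q|^2$, as one sees by treating $t_1\geq1/2$ and $t_1<1/2$ separately. Therefore
\[(1+\|H_-^{-1}\|)(1+\tr\bar A)\leq P\det(I+H_-^{-1}\bar A).\]
Since $|Q^+|(1+\tr\bar A)=\mu(w+Q^+)$, the bracket is then at most $P\omega$.
\end{proof}

\begin{lemma}\label{lem:cells}
Let $\bar S(u)$ be the mean of $S_{d(u)}$ over the cell $C(u)$. If $\Lambda_2$ is large, then with probability $1-O(m\lambda^{-2})$ every admissible $u_\alpha$ satisfies $S(u_\alpha)\preceq\Lambda_2\bar S(u_\alpha)$.
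\end{lemma}
\begin{proof}
Fix $\zeta$ and the grids. Let $\cB$ be the set of admissible points which violate the inequality. We verify the hypothesis of Lemma \ref{lem:density} with $\omega=P/\Lambda_2+K\rho$.

Consider the pairs $(d,C)=(d(u),C(u))$ that come from admissible $u\in w+Q$. The end point of the line search is $\frac12$-H\"older in $x$ with constant $K$, because the one-dimensional problem is strongly convex. So all points of such a cell correspond to points of $w+Q^+$. On $w+Q^+$ the factor $N^n$ in \eqref{eq:jacobian} is within a factor $2$ of a constant $N_0$.

The vectors $\Pi\zeta=\zeta-\ip{\nabla N}\zeta y$ lie within $K\rho$ of one segment of length at most $P$. By condition (ii), this segment meets every coarse cell that occurs. Hence at most $K/\rho$ directions $d$ occur.

Let $\bar g$ be the mean of $\nabla\varphi_d$ over $C$. Call $x\in C$ \emph{flat} if $|\nabla\varphi_d(x)-\bar g|\leq\rho$ and this inequality holds on at least half of $C$.

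\emph{Points which are not flat.} By the Markov and Poincar\'e inequalities, their volume in $C$ is at most $K\rho^4\int_C\tr\nabla^2\varphi_d\,dx$. Applying $s_2$ to eigenvalues, we get from \eqref{eq:envelope} and \eqref{eq:radial}
\[N_0\tr\nabla^2\varphi_d\,dx\leq N_0\big(\tr\mathsf H+|d|^2s_2(\mathsf H)\big)dy\leq K\big(\tr A+s_2(A)\big)du.\]
The integral of $\tr A+s_2(A)$ over $w+Q^+$ is at most $K\rho^{-2}|Q^+|$. To see this, use the original coordinates. The integral of a principal minor of order one or two over the corresponding section of the box is the length or area of a gradient image, which is at most $K$.

At admissible points $d\mu\leq KN_0\,dx$, by \eqref{eq:jacobian} and \eqref{eq:transversal}. Summing over cells and directions, we find that the admissible $u\in w+Q$ for which $x(u)$ is not flat have measure at most $K\rho\,\mu(w+Q^+)$.

\emph{Flat points.} Fix a pair $(d,C)$ that comes from an admissible $u$ with $x(u)$ flat. Let $\mathcal F$ be the set of points $u'$ corresponding to the flat points of $C$. On $\mathcal F$ the vector $g$ varies by at most $2\rho$. So $\kappa$ varies by at most a factor $2$, and $\Pi\zeta$ varies by at most $K\rho$.

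Let $\bar S^+$ be the pseudoinverse of $\bar S$. The mean of $\tr(\bar S^+S_d)$ over $C$ is at most $n$. Hence the inequality $S_d\preceq\Lambda_2\bar S$ fails on at most a fraction $n/\Lambda_2$ of $C$. The flat points fill at least half of $C$.

Suppose that $d=0$. Then $du/dx$ is constant on $\mathcal F$ up to a factor $O(1)$, and $d\mu\leq(1+\Lambda_1)du$ at regular points.

Suppose that $d\neq0$. By condition (ii), $\Pi\zeta$ lies in the coarse cell of $d$ throughout $\mathcal F$. So $|d'|\leq P$ and $N_0\,dx\leq P\,d\mu$ on $\mathcal F$. At singular admissible points, \eqref{eq:transversal} gives $d\mu\leq PN_0\,dx$.

In both cases, the flat points of $\cB$ that belong to the pair $(d,C)$ have measure at most $P\mu(\mathcal F)/\Lambda_2$. Each point lies in at most two of the sets $\mathcal F$, one with $d=0$ and one with $d\neq0$. Summing over the pairs completes the proof.
\end{proof}

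\subsection{Convergence analysis}

We can now state the rebuilding procedure for $F$. The number of samples $T_0$ and the inverse threshold $1/\vartheta$ are of size $P$.

\begin{algorithm}[H]
\SetKwInOut{Input}{Input}
\caption{Rebuild($\tau$, $c$, $M$)}
\Input{level $\tau$; accessible $R$-rounding $(c,M)$ of $\{F\leq\tau\}$.}
draw $p,b,\xi,\zeta$ and the grids, and solve \eqref{eq:aux} by Lemma \ref{lem:solver}\\
store $c,X,b,\zeta$ in the original coordinates, together with $\tau$ and the scaling of $\varphi$\\
start an empty list, and let $\Sigma$ denote the sum of the matrices on the list\\
\For{each $\alpha$, and $d$ equal to $0$ or to the centre of the coarse cell of $\Pi(u_\alpha)\zeta$}{
 compute the three numbers $N(u_\alpha)$, $\ip{\nabla N(u_\alpha)}\zeta$ and $\ip{g(u_\alpha)}d$\\
 $C\gets$ the fine cell containing $y(u_\alpha)+\ip{g(u_\alpha)}dd$\\
 \For{$i=1$ to $T_0$}{
  draw $x\in C$ uniformly and compute an approximation $S$ of $S_d(x)$ from above\\
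  \If{$S\succ0$, $\tr S\leq2\Lambda_1$ and $\tr((\Sigma+\vartheta I)^{-1}S)>1$}{
   append to the list $\alpha$, the choice of $d$, $i$ and the three numbers}
 }
}
\Return{the stored data and the list}
\end{algorithm}

\begin{theorem}\label{thm:smooth}
Under the assumption on derivatives made in this section, Descent with the above procedure finds an $\eps/4$-minimizer of $F$ with probability at least $0.95$. It makes $P$ requests and uses $O(knL+nL^2)$ bits, uniformly in $\sigma$. Derivatives are requested only at points drawn uniformly from boxes of side at least $1/K$.
\end{theorem}
\begin{proof}
Consider one call of Rebuild.

\emph{The right cells are found.} The function $N$ is accessible by bisection. We solve \eqref{eq:aux} to accuracy $\rho^{16}$. Since $A\succeq I/K$, this gives $X$ within $K\rho^8$.

The vector $\nabla N(u_\alpha)$ is the gradient of the optimal value with respect to $\xi_\alpha$. That value is convex and Lipschitz in $\xi_\alpha$, and $\xi_\alpha$ is uniform in $Q$. So a difference quotient with step $\rho^8$ along an edge of $Q$ has mean error at most $K\rho^7$. Hence $mn$ further applications of Lemma \ref{lem:solver} give all $\nabla N(u_\alpha)$ within $\rho^6$, except with probability $K\rho+O(m^2nL\lambda^{-3})$.

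By \eqref{eq:radial}, we then know $y$, $g$ and $\Pi\zeta$ within $K\rho^6$. The grids are shifted at random. So, except with probability $K\rho$, the pairs examined include $(d(u_\alpha),C(u_\alpha))$ for every $\alpha$.

\emph{The list gives a rounding.} The sample matrix is an explicit function of $\varphi_d(x)$, $\nabla\varphi_d(x)$ and either $\nabla^2\varphi_d(x)d$ or $\nabla^2\varphi(x)$. Here we use $y=x-\ip gdd$ and $\varphi(y)=\varphi_d(x)-\frac12\ip gd^2$. Up to scaling, these are the quantities that we assumed available for $F$.

In the cells $C(u_\alpha)$ their entries are at most $K$ whenever the sample is not truncated. In that case we add a tiny multiple of the identity, in the original coordinates, to absorb the error. The result passes the first two tests. In all other cases it does not matter what is computed, because only positive definite matrices of trace at most $2\Lambda_1$ are retained.

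By Chebyshev's inequality, for large $T_0$ the sample means approximate all $\bar S(u_\alpha)$ within any prescribed $1/P$, except with probability $\lambda^{-2}$. By Lemmas \ref{lem:span} and \ref{lem:cells}, the matrices which pass the first two tests therefore have sum at least $\vartheta_0I$, with $\vartheta_0=1/P$. Put $\vartheta=\vartheta_0/(4mT_0)$.

At the end each of these at most $2mT_0$ matrices satisfies $S\preceq\Sigma+\vartheta I$. Summing gives $\Sigma+\vartheta I\succeq2\vartheta I$. Thus $\vartheta I\preceq\Sigma\preceq PI$, and a multiple of $\Sigma$ gives a $P$-rounding with centre $c$.

\emph{The description is short and self-sufficient.} Every addition to the list at least doubles $\det(\Sigma+\vartheta I)$. So the list has $O(nL)$ records, of $O(L)$ bits each. The stored vectors take $O(knL)$ bits.

The offsets $\xi_\alpha$, the grids and the sample points are drawn in the original coordinates. Hence a record, the stored vectors and the random string determine $d$, $C$ and $x$. The entries of $S$ in the original coordinates then follow from $P$ requests at $x$. No earlier rounding is involved.

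\emph{Total cost.} All computations are compositions of bounded depth over the previous description. Since $\lambda=m/(64n^3)$, one call fails with probability $O(n^{10}L/m)$. By Lemma \ref{lem:descent} there are $O(nL)$ calls, and $m\geq(nL)^{20}$. So the total probability of failure is at most $0.05$ if $L_0$ is large. A run that exceeds the bounds on memory or requests is stopped.
\end{proof}

\section{Line search}

It remains to obtain the derivatives of $F_d$ from the oracle for $f$. Values are easy to get. Completing the square gives
\[\bar f_d(x)=f_{d/\sqrt\beta}(x+t_0d)+\tfrac\eps2\|x\|^2-\tfrac\beta2t_0^2,\qquad\beta=1+\eps\|d\|^2,\quad t_0=-\eps\ip xd/\beta.\]
Also $|F_d-\bar f_d|\leq2n\sigma$ for $\sigma\leq1$.

For derivatives we use finite differences. No fixed step works for all $f$, but most steps work for any given $f$. Let $\sigma_j=2^{-10^j}$. Draw $j$ uniformly from $\{J+1,\dots,2J\}$, and put
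\[\sigma'=\sigma_j,\qquad s=\sigma_j^4,\qquad\sigma=\sigma_{j+1}=\sigma_j^{10}.\]
In the next lemma $n$, $\eps$ and a ball $\Omega$ are fixed. The symbols $O(\cdot)$ and $o(1)$ refer to $J\to\infty$. They are uniform in $f$ and in $d$ from a fixed bounded set.

\begin{lemma}\label{lem:read}
With probability $1-o(1)$ over $j$, the following holds for every such $d$. Outside a subset of $\Omega$ of volume $o(1)$, the first and second difference quotients of $\bar f_d$ with step $s$ give the entries of $\nabla F_d$, of $\nabla^2F_d\,d$ and, for $d=0$, of $\nabla^2F$, with error $o(1)$.
\end{lemma}
\begin{proof}
Since $\sigma=o(s^2)$, we may take the difference quotients of $F_d$ instead. They are averages of its derivatives over segments and parallelograms of size $O(s)$. Unless a Gaussian weight is present, integrals below are taken over a fixed ball sufficiently larger than $\Omega$.

By convexity, $\int\|\nabla^2F_d\|=O(1)$. This settles the first derivatives.

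\emph{The direction of the Hessian varies slowly.} Let $\chi_v$ be the Gaussian density with covariance $vI$. For $0<v\leq1$ put
\[\mathsf H_v=\nabla^2(\bar f*\chi_v),\qquad\nu_v=1+\tr\mathsf H_v,\qquad\Theta_v=\mathsf H_v/\nu_v,\]
and for $v<1$ put $\mathcal I(v)=\int\|\Theta_v\|_{\rm Fr}^2\,\nu_v\,\chi_{1-v}$. Then $0\leq\mathcal I\leq\nu_1(0)=O(1)$.

For $v<v'$, the matrix $\Theta_{v'}(y')$ is the mean of $\Theta_v(y)$ with weight $\nu_v(y)\chi_{v'-v}(y-y')$. Therefore
\[\mathcal I(v)-\mathcal I(v')=\iint\|\Theta_v(y)-\Theta_{v'}(y')\|_{\rm Fr}^2\,\nu_v(y)\,\chi_{v'-v}(y-y')\,\chi_{1-v'}(y')\,dy\,dy'.\]
These differences telescope over $j$. So with probability $1-o(1)$ we have $\mathcal I(\sigma^2)-\mathcal I(\sigma'^2)\leq J^{-1/2}$.

From now on we drop the subscript $\sigma^2$, so that $\mathsf H=\nabla^2F$. Let $\tilde\Theta(y)$ be the mean of $\Theta_{\sigma'^2}$ over the ball of radius $\sigma'$ centred at $y$. It is $O(1/\sigma')$-Lipschitz. The uniform density on that ball is $O(\chi_{\sigma'^2-\sigma^2})$. Hence
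\begin{equation}\label{eq:direction}
\int\|\Theta-\tilde\Theta\|\,\nu\,dy=o(1),\qquad\int\nu\,dy=O(1).
\end{equation}

\emph{The Hessian $\nabla^2F$.} Fix $t>0$. Put $\omega=1-\tr\Theta=1/\nu$ and $\tilde\omega=1-\tr\tilde\Theta$. Since $dy=\omega\nu\,dy$, the set $\{\tilde\omega<2t\}$ has volume $O(t)+o(1)$.

Further, $\tilde\omega\mathsf H-\tilde\Theta=\nu(\tilde\omega\Theta-\omega\tilde\Theta)$, which has $L^1$ norm $o(1)$ by \eqref{eq:direction}. So on $\{\tilde\omega\geq t\}$ the matrix $\mathsf H$ is within $o(1)$ in $L^1$ of $\tilde\Theta/\tilde\omega$. The latter changes by $o(1)$ within distance $O(s)$ of any point with $\tilde\omega\geq2t$. This gives the claim outside a set of volume $O(t)+o(1)$.

\emph{The vector $Z=\nabla^2F_d\,d$.} Put $\mathsf D=\omega+\ip{\Theta d}d$. Formula \eqref{eq:envelope}, applied to $F$, gives
\[Z(x)=\frac{\Theta(y)d}{\mathsf D(y)},\qquad dx=\mathsf D\,\nu\,dy.\]
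Since $\|\Theta d\|^2\leq\mathsf D$, replacing the denominator of $Z$ by $\max\{\mathsf D,t\}$ changes $Z$ by $O(\sqrt t)$ in $L^1(dx)$. The new expression is a Lipschitz function of $\Theta$. By \eqref{eq:direction}, replacing $\Theta$ by $\tilde\Theta$ in it costs a further $o(1)$ in $L^1(dx)$.

The point $y$ is $\frac12$-H\"older in $x$. So the resulting function changes by $O(t^{-2}\sqrt s/\sigma')=o(1)$ over distances $O(s)$. Hence $Z$ is within $O(\sqrt t)+o(1)$ in $L^1(dx)$ of its averages over the parallelograms.

In both cases we finish by letting $t$ tend to zero slowly.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\delta>0$ there is a constant $C_\delta$ with the following property. For all $n\geq3$ and $0<\eps\leq1/2$ there is a randomized method, in the sense of Definition \ref{def:memory}, which uses at most
\[C_\delta\,n^{1+\delta}\log_2^2(1/\eps)\ \text{ bits of memory}\]
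and at most
\[\big(n\log_2(1/\eps)\big)^{C_\delta}\ \text{ calls of the line search oracle}.\]
For every convex $1$-Lipschitz $f:\R^n\to\R$ with $f(0)=0$ and with a minimizer $x^*$ in the unit ball, its output $x$ satisfies $f(x)-f(x^*)\leq\eps$ with probability at least $0.9$.
\end{theorem}
\begin{proof}
We may assume that $\delta<1$. Draw $j$ and run the method of Theorem \ref{thm:smooth} for the corresponding $F$, with $\delta/2$ in place of $\delta$. Values of $F_d$ are replaced by values of $\bar f_d$, and derivatives by difference quotients with step $s$. The index $j$ and the random digits of the sample points belong to the random string. So the queries can be formed without storing them.

A difference quotient is a signed sum of at most four values, each divided by $s$ or $s^2$. We accumulate this sum modulo a sufficiently large number of size $K$, keeping $O(L)$ digits after the point. This takes $O(L)$ bits. It gives the quotient whenever the derivative is within the range required in Section 2.

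Derivatives are needed at $P$ distinct points. Given the past, each of them is uniform in a box of side at least $1/K$, inside a ball of radius $K$, and the direction has length at most $K$. None of these bounds depends on $J$. By Lemma \ref{lem:read}, we can choose $J=J(n,\eps,\delta)$ so that all these requests have the required accuracy with probability at least $0.95$.

Finally, $knL+nL^2=O(n^{1+\delta}\log^2(1/\eps))$.
\end{proof}

Only the vectors $\nabla^2F_d\,d$ require an exact line search rather than function values. In our proof it cannot be replaced by bisection, because the step length would have more digits than the memory holds.

\section*{Conclusions}

With regularized exact line search and a free random string, a Lipschitz convex function can be minimized in $\mathrm{poly}(n,\log(1/\eps))$ oracle calls using $O(n^{1+\delta}\log^2(1/\eps))$ bits. In this model the quadratic memory of variable metric methods is not necessary for a polynomial guarantee. The method is not meant for practice, since the degree of the polynomial is large and some queries are made at an extremely small scale. We have not shown that $n^\delta$ can be replaced by logarithms. Nor have we shown that the same bounds hold for deterministic methods, for queries of polynomial length, or without line search.

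\begin{thebibliography}{99}\small
\bibitem{aa} G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\R^n$. \emph{Math. Z.} 230, 1999.
\bibitem{ak} D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. \emph{STOC}, 1991.
\bibitem{bv} D. Bertsimas and S. Vempala. Solving convex programs by random walks. \emph{J. ACM} 51, 2004.
\bibitem{blanchard} M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.
\bibitem{bzj1} M. Blanchard, J. Zhang and P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal. \emph{COLT}, 2023.
\bibitem{bzj2} M. Blanchard, J. Zhang and P. Jaillet. Memory-constrained algorithms for convex optimization via recursive cutting-planes. arXiv:2306.10096, 2023.
\bibitem{cheeger} J. Cheeger. Quantitative differentiation: a general formulation. \emph{Comm. Pure Appl. Math.} 65, 2012.
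\bibitem{cp} X. Chen and B. Peng. Memory-query tradeoffs for randomized convex optimization. \emph{FOCS}, 2023.
\bibitem{dt} Y. Drori and A. Taylor. Efficient first-order methods for convex minimization: a constructive approach. \emph{Math. Program.} 184, 2020.
\bibitem{grimmer} B. Grimmer. Radial subgradient method. \emph{SIAM J. Optim.} 28, 2018.
\bibitem{ggag} S. Guminov, A. Gasnikov, A. Anikin and A. Gornov. A universal modification of the linear coupling method. arXiv:1711.01850, 2017.
\bibitem{hs} B. Huber and B. Sturmfels. A polyhedral method for solving sparse polynomial systems. \emph{Math. Comp.} 64, 1995.
\bibitem{kls} R. Kannan, L. Lov\'asz and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.} 13, 1995.
\bibitem{lsv} Y. T. Lee, A. Sidford and S. Vempala. Efficient convex optimization with membership oracles. \emph{COLT}, 2018.
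\bibitem{mssv} A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. \emph{COLT}, 2022.
\bibitem{mns} M. Menart, A. Nikolov and O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.
\bibitem{ny} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Yu. Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.} 152, 2015.
\bibitem{nggd} Yu. Nesterov, A. Gasnikov, S. Guminov and P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. arXiv:1809.05895, 2018.
\bibitem{renegar} J. Renegar. ``Efficient'' subgradient methods for general convex optimization. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{shor} N. Z. Shor. \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.
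\bibitem{ws} B. Woodworth and N. Srebro. Open problem: the oracle complexity of convex optimization with limited memory. \emph{COLT}, 2019.
\bibitem{yb} J. Yu and M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.
\end{thebibliography}
\end{document}
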